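# Efficient Points, Bounded Trade-offs and Local Completeness in Locally Convex Spaces Ordered by Supernormal Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Postolică proved that a set in a locally convex space ordered by a supernormal cone has efficient points if one of its conical sections is bounded and complete. We weaken the hypothesis and strengthen the conclusion. In spaces of the class $\mathfrak G$, which includes metrizable, (LF) and (DF) spaces, the section need only be cone-bounded and locally complete. The efficient point can then be chosen with bounded trade-offs on the section, losses being measured by a prescribed bounded set. In arbitrary spaces, existence holds under "rectifiable completeness", which is the weakest substitute for completeness that is stable under closed subsets and products with compact sets. In Fréchet spaces the stronger conclusion characterizes supernormality. We also characterize the normal cones of a locally complete space for which all non-empty bounded locally complete sets have efficient points.

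**Key words.** Supernormal cone, efficient point, super efficiency, local completeness, class $\mathfrak G$, cone-bounded set.

## 1. Introduction

Decision and control problems with infinitely many criteria often have non-compact objective sets. Isac [7] showed that, for a supernormal ordering cone, boundedness and completeness already produce Pareto optima. Postolică [13] showed that it suffices to impose these two conditions on one section of any set lying between the objective set and its conical extension. Later, Ha [5], [6] enlarged the class of cones for bounded complete sets, and Ng and Zheng [10] treated sequentially complete sets for cones with a bounded base.

This paper determines how much completeness supernormal cones require when no base is assumed. In general, sequential completeness is not enough. In the spaces of the Cascales–Orihuela class $\mathfrak G$, however, even local completeness suffices, and it yields efficient points with bounded trade-offs relative to a prescribed bounded set. Both statements follow from a theorem which is valid in every locally convex space and contains Postolică's theorem (Theorem 3.3). Three converse theorems show what its hypotheses are needed for.

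For ordered topological vector spaces we use the terminology of [11].

## 2. Supernormal Cones and Related Completeness Notions

All spaces are real, Hausdorff and locally convex, and $\mathbb N=\{1,2,\dots\}$. The space $X$ has dual $X'$ and is ordered by a convex cone $K\ni0$, not necessarily closed. The set of all continuous seminorms on $X$ is $\mathcal P$.

A *disc* is a non-empty closed, bounded, absolutely convex set. A *cycle* is a finite family of vectors with sum zero. The gauge of a closed convex set containing $0$ takes values in $[0,\infty]$ and is lower semicontinuous, subadditive and positively homogeneous. For discs $D$ and $W$ we write $\|\cdot\|_D$ for the gauge of $D$, and $\rho_W$ for the gauge of $\operatorname{cl}(W-K)$. Thus $\rho_W$ vanishes on $-K$. In a minimization problem, $\rho_W(u)$ measures the loss caused by the displacement $u$.

**DEFINITION 2.1** (see [7]). $K$ is *supernormal* if for each $p\in\mathcal P$ there is $f\in X'$ with $p\le f$ on $K$.

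It suffices to check this for a family of seminorms generating the topology.

**LEMMA 2.1.** *Let $K$ be supernormal and $W$ a disc. For each $p\in\mathcal P$ there is $c_p>0$ such that every cycle $(v_i)$ satisfies*
$$\sum_i p(v_i)\le c_p\sum_i\rho_W(v_i).$$

*Proof.* Take $f$ as in Definition 2.1. The function $g=p+f$ is continuous, sublinear and non-positive on $-K$. Hence $g\le c_p:=1+\sup_W g$ on $\operatorname{cl}(W-K)$, so $g\le c_p\rho_W$ on $X$. When this inequality is summed over a cycle, the terms in $f$ cancel. ∎

**DEFINITION 2.2** [4]. A space $Y$ belongs to the *class $\mathfrak G$* if $Y'$ is the union of sets $M_\alpha$, $\alpha\in\mathbb N^{\mathbb N}$, such that $M_\alpha\subseteq M_\beta$ whenever $\alpha\le\beta$ coordinatewise, and every countable subset of each $M_\alpha$ is equicontinuous.

In such spaces, separate estimates for all the seminorms can be merged into one.

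**THEOREM 2.1.** *Let $Y\in\mathfrak G$. Let $\mathcal F$ be a non-empty collection of finite families in $Y$ such that $\sup_{(y_i)\in\mathcal F}\sum_i p(y_i)<\infty$ for every continuous seminorm $p$. Then there is a disc $D\subseteq Y$ with $\sum_i\|y_i\|_D\le1$ for all $(y_i)\in\mathcal F$.*

*Proof.* We may assume that $0\in M_\alpha$ for all $\alpha$. Put
$$p_\alpha(y)=\sup_{f\in M_\alpha}|f(y)|,\qquad N(\alpha)=\sup_{(y_i)\in\mathcal F}\sum_i p_\alpha(y_i).$$
If $N(\alpha)$ were infinite, countably many members of $M_\alpha$ would witness this. The supremum of their moduli would be a continuous seminorm violating the hypothesis. So $N$ is finite-valued, and it is clearly increasing.

For a finite sequence $s$ of positive integers, let $[s]$ be the set of its extensions in $\mathbb N^{\mathbb N}$, and put
$$q_s=\sup_{\beta\in[s]}p_\beta,\qquad N_s=\sup_{\beta\in[s]}N(\beta).$$
Since $[s]$ is directed upwards, the supremum commutes with finite sums. Therefore
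$$\sum_i q_s(y_i)\le N_s\qquad\text{for all }(y_i)\in\mathcal F.\tag{1}$$

Every $\alpha$ has an initial segment $s$ with $N_s<\infty$. Otherwise we could choose $\beta_n$, agreeing with $\alpha$ in the first $n$ places, with $N(\beta_n)>n$. Then $\beta=\sup_n\beta_n$ would belong to $\mathbb N^{\mathbb N}$ and satisfy $N(\beta)=\infty$.

Enumerate as $s_1,s_2,\dots$ the finite sequences $s$ with $N_s<\infty$, and set
$$q=\sum_j\frac{q_{s_j}}{2^j(1+N_{s_j})},\qquad D=\{y:q(y)\le1\}.$$
The function $q$ is a lower semicontinuous seminorm with values in $[0,\infty]$. So $D$ is closed and absolutely convex, and its gauge is $q$. Each $f\in Y'$ satisfies $|f|\le q_{s_j}$ for some $j$. Hence $D$ is weakly bounded, and therefore bounded. The required estimate follows from (1). ∎

**REMARK 2.1.** The conclusion is Pietsch's property (B), proved for metrizable and dual metric spaces in [12, Section 1.5]. The local boundedness of increasing functions on $\mathbb N^{\mathbb N}$ is a standard device (see [8]). Estimates of sums of positive vectors by gauges of bounded sets also underlie Thomas's conuclear cones [17].

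**DEFINITION 2.3.** A *path* is a family $(x_\xi)_{\xi<\lambda}$ in $X$, indexed by an ordinal $\lambda>0$, such that $x_\eta=\lim_{\xi\uparrow\eta}x_\xi$ for each limit ordinal $\eta<\lambda$. Its *steps* are $u_\xi=x_{\xi+1}-x_\xi$, for $\xi+1<\lambda$. It is *rectifiable* if $\sum_\xi p(u_\xi)<\infty$ for all $p\in\mathcal P$. A set $S\subseteq X$ is

- *rectifiably complete* if every rectifiable path in $S$ indexed by a limit ordinal converges to a point of $S$;
- *locally complete* if every sequence in $S$ which is Cauchy for the gauge of some disc converges to a point of $S$.

The second notion is classical and is implied by sequential completeness. Neither notion refers to $K$.

**LEMMA 2.2.** *Let $\rho:X\to[0,\infty]$ be lower semicontinuous and subadditive, with $\rho(0)=0$. For every path and all $\zeta\le\eta<\lambda$,*
$$\rho(x_\eta-x_\zeta)\le\sum_{\zeta\le\xi<\eta}\rho(u_\xi).\tag{2}$$
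*If $\sigma:X\to[0,\infty]$ satisfies $\sum_i\sigma(v_i)\le\sum_i\rho(v_i)$ for all cycles, then also*
$$\sum_{\zeta\le\xi<\eta}\sigma(u_\xi)\le\rho(x_\zeta-x_\eta)+\sum_{\zeta\le\xi<\eta}\rho(u_\xi).\tag{3}$$

*Proof.* Inequality (2) follows by induction on $\eta$, using subadditivity at successors and lower semicontinuity at limits. For (3), take $\zeta\le\xi_1<\dots<\xi_m<\eta$. The consecutive differences of
$$x_\zeta,\ x_{\xi_1},\ x_{\xi_1+1},\ \dots,\ x_{\xi_m},\ x_{\xi_m+1},\ x_\eta,\ x_\zeta$$
form a cycle containing $u_{\xi_1},\dots,u_{\xi_m}$. Apply the hypothesis to this cycle, and estimate $\rho$ on every difference except the last by (2). This bounds $\sum_j\sigma(u_{\xi_j})$ by the right side of (3). ∎

**LEMMA 2.3.** *In a locally complete set $S$, every net which is Cauchy for the gauge of a disc $D$ converges to a point of $S$.*

*Proof.* Choose indices $i_1\le i_2\le\cdots$ with $\|x_i-x_j\|_D\le1/n$ for $i,j\ge i_n$. The sequence $(x_{i_n})$ converges to some $x\in S$. By lower semicontinuity, $\|x_i-x\|_D\le1/n$ for $i\ge i_n$. Since $D$ is bounded, $x_i\to x$. ∎

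**THEOREM 2.2.**

(i) *Complete sets are rectifiably complete, and rectifiably complete sets are locally complete.*

(ii) *Rectifiable completeness passes to relatively closed subsets and to products.*

(iii) *If $X\in\mathfrak G$, every locally complete subset of $X$ is rectifiably complete.*

*Proof.* (i) By (2), a rectifiable path indexed by a limit ordinal is a Cauchy net. This gives the first assertion. A sequence which is Cauchy for $\|\cdot\|_D$ is Cauchy in $X$, and it has a subsequence whose steps satisfy $\sum_n\|u_n\|_D<\infty$. That subsequence is a rectifiable path, which gives the second assertion.

(ii) The first part is immediate. For products, note that coordinate projections preserve rectifiability.

(iii) Consider a rectifiable path in the set, indexed by a limit ordinal. Theorem 2.1, applied to the finite subfamilies of its steps, gives a disc $D$ with $\sum_\xi\|u_\xi\|_D\le1$. By (2) the path is Cauchy for $\|\cdot\|_D$, and Lemma 2.3 applies. ∎

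**EXAMPLES.**

1. The class $\mathfrak G$ contains the metrizable spaces and the (DF)-spaces. It is stable under subspaces, Hausdorff quotients, countable products and countable direct sums. In particular, it contains the (LF)-spaces and the distribution spaces $\mathcal D'(\Omega)$ (see [4], [8]).

2. Well based cones, and normal cones in nuclear spaces, are supernormal [7]. The positive cones of $\mathbb R^{\mathbb N}$ and $L^1_{\rm loc}(\mathbb R)$ are supernormal but not well based.

3. Let $c$ range over the non-negative null sequences. Let $X_1$ be $\ell^1$ with the seminorms $\sum_n c_n|x_n|$, and let $X_\infty$ be $\ell^\infty$ with the seminorms $\sup_n c_n|x_n|$. The null sequences
$$c^\alpha_n=\alpha(1)\sup\{1/j:n\le\alpha(j)\}\qquad(\sup\emptyset=0)$$
increase with $\alpha$, and each $c$ is dominated by one of them. Taking polars of the corresponding unit balls shows that $X_1,X_\infty\in\mathfrak G$. By the uniform boundedness principle their bounded sets are norm bounded, so all norm closed sets are locally complete.

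4. The positive cone of $X_1$ is supernormal. The set $\{x\ge0:\sum_n x_n=1\}$ is rectifiably complete in $X_1$, by Example 3 and Theorem 2.2. It is not even sequentially closed, because the unit vectors $e_n$ tend to $0$.

## 3. Existence Results for Efficient Points and Their Converses

**DEFINITION 3.1.** A point $\bar x$ of a set $S\subseteq X$ is *efficient*, written $\bar x\in\mathrm{MIN}_K(S)$, if $S\cap(\bar x-K)=\{\bar x\}$. The set $S$ is *$K$-bounded* if $S\subseteq S_0+K$ for some bounded set $S_0$. For a disc $W$, the *trade-off set* of $S$ at $\bar x$ is
$$\Theta_W(S,\bar x)=\{t(x-\bar x):t\ge0,\ x\in S\}\cap\operatorname{cl}(W-K).$$

If $W$ is the unit ball of a normed space, this set is bounded exactly when $\bar x$ is super efficient in the sense of Borwein and Zhuang [2]. For the positive cone of $\mathbb R^{\mathbb N}$ and $W=[-1,1]^{\mathbb N}$, it is bounded exactly when there are constants $M_i>0$ with
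$$\bar x_i-x_i\le M_i\sup_j\,(x_j-\bar x_j)^+\qquad(x\in S,\ i\in\mathbb N).$$
In other words, the gain in each criterion is controlled by the largest loss.

The result to be improved is the following.

**THEOREM 3.1** [13, Theorem 3.2]. *Suppose that $K$ is supernormal, $A\subseteq B\subseteq A+K$ and $\emptyset\ne A_0\subseteq A$. If $B\cap(A_0-K)$ is bounded and complete, then $A$ has an efficient point.*

We first prove a quantitative principle.

**THEOREM 3.2.** *Let $K$ be supernormal, $W\subseteq X$ a disc, and $T:X\to Y$ a continuous linear map with $Y\in\mathfrak G$. There is a disc $D\subseteq Y$ with the following property. If $S$ is rectifiably complete, $a\in S$, $a-S\subseteq\operatorname{cl}(W-K)$ and $\varepsilon>0$, then some $\bar x\in\mathrm{MIN}_K(S)$ satisfies*
$$\rho_W(\bar x-a)\le\varepsilon,\qquad T\big(\Theta_W(S,\bar x)\big)\subseteq(1+1/\varepsilon)D.$$

*Proof.* Write $\rho=\rho_W$. Consider the families $(Tv_i)$, where $(v_i)$ is a cycle with $\sum_i\rho(v_i)\le1$. By Lemma 2.1 they satisfy the hypothesis of Theorem 2.1. Let $D$ be the resulting disc and put $\sigma(u)=\|Tu\|_D$. By homogeneity, $\sum_i\sigma(v_i)\le\sum_i\rho(v_i)$ for every cycle. Thus (3) holds for $\sigma$. By Lemma 2.1 it also holds for each $p/c_p$ in place of $\sigma$.

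Let $S,a,\varepsilon$ be as in the statement and put $L=1+1/\varepsilon$. Call a vector $u$ *admissible* if
$$u\ne0,\qquad\rho(u)<\infty,\qquad L\rho(u)\le\sigma(u).$$
Every path $(x_\xi)_{\xi<\lambda}$ in $S$ which starts at $a$ and has admissible steps has the following three properties.

(a) *$R_\eta:=\sum_{\xi<\eta}\rho(u_\xi)\le\varepsilon$ for all $\eta<\lambda$.* We use induction on $\eta$. We have $R_0=0$, and at a limit ordinal $R_\eta$ is the supremum of the earlier values. At a successor, $R_\eta$ is finite by the induction hypothesis and admissibility. Since $\rho(a-x_\eta)\le1$, inequality (3) gives $LR_\eta\le1+R_\eta$, that is, $R_\eta\le\varepsilon$.

(b) *The path is rectifiable.* By (3) and (a), $\sum_{\xi<\eta}p(u_\xi)\le c_p(1+\varepsilon)$ for all $\eta<\lambda$ and $p\in\mathcal P$.

(c) *The path is injective.* Suppose that $x_\zeta=x_\eta$ with $\zeta<\eta$, and put $R=\sum_{\zeta\le\xi<\eta}\rho(u_\xi)\le\varepsilon$. Then (3) gives $LR\le R$, so $R=0$. Applying (3) to $p/c_p$ gives $p(u_\zeta)=0$ for every $p\in\mathcal P$. This contradicts $u_\zeta\ne0$.

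Now construct such a path by transfinite recursion, starting from $x_0=a$. If $x-x_\xi$ is admissible for some $x\in S$, choose such an $x$ as $x_{\xi+1}$. At a limit ordinal take the limit of the path, which exists in $S$ by (b). By (c) the recursion cannot run through all ordinals. It therefore stops at a point $\bar x\in S$ such that $S-\bar x$ contains no admissible vector. By (2) and (a), $\rho(\bar x-a)\le\varepsilon$.

For every non-zero $u\in S-\bar x$ with $\rho(u)<\infty$ we now have
$$\sigma(u)<L\rho(u).$$
In particular $\rho(u)>0$. Since $\rho$ vanishes on $-K$, the point $\bar x$ is efficient. By homogeneity, every $y\in\Theta_W(S,\bar x)$ satisfies $\sigma(y)\le L\rho(y)\le L$, so $Ty\in LD$. ∎

Our main result follows.

**THEOREM 3.3.** *Let $K$ be supernormal, $A\subseteq B\subseteq A+K$ and $\emptyset\ne A_0\subseteq A$. Suppose that $S=B\cap(A_0-K)$ is $K$-bounded, and let $W$ be a disc.*

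(i) *If $S$ is rectifiably complete, then $\mathrm{MIN}_K(A)\ne\emptyset$. More precisely, for each continuous linear map $T$ of $X$ into a space of class $\mathfrak G$, there is $\bar x\in S\cap\mathrm{MIN}_K(A)$ such that $T(\Theta_W(S,\bar x))$ is bounded.*

(ii) *If $X\in\mathfrak G$ and $S$ is locally complete, there is $\bar x\in S\cap\mathrm{MIN}_K(A)$ such that $\Theta_W(S,\bar x)$ is bounded.*

*Proof.* (i) Take $a\in A_0\subseteq S$ and a bounded set $S_0$ with $S\subseteq S_0+K$. Enlarging $W$ only enlarges the trade-off sets, so we may assume that $a-S_0\subseteq W$. Then $a-S\subseteq W-K$. Theorem 3.2 gives $\bar x\in\mathrm{MIN}_K(S)$ with $T(\Theta_W(S,\bar x))$ bounded.

Since $\bar x\in A+K$, the set $A\cap(\bar x-K)$ is non-empty. Since $A\subseteq B$ and $\bar x\in A_0-K$, this set is contained in $S\cap(\bar x-K)=\{\bar x\}$. Hence $\bar x\in\mathrm{MIN}_K(A)$.

(ii) By Theorem 2.2(iii), we may apply (i) with $T$ the identity. ∎

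**COROLLARY 3.3.1.** *Let $X\in\mathfrak G$ be locally complete, $K$ supernormal, and $A$ non-empty and $K$-bounded. Suppose that some set $B$ with $A\subseteq B\subseteq A+K$ is sequentially closed. Then for each disc $W$ there is $\bar x\in\mathrm{MIN}_K(A)$ with $\Theta_W(A,\bar x)$ bounded. If $K$ is also sequentially closed, then $A\subseteq\mathrm{MIN}_K(A)+K$.*

*Proof.* The set $B$ is $K$-bounded and locally complete. Apply Theorem 3.3(ii) with all three sets equal to $B$, and note that $\mathrm{MIN}_K(B)\subseteq\mathrm{MIN}_K(A)$. For the last assertion take $A_0=\{a\}$ with $a\in A$. The section $B\cap(a-K)$ is then sequentially closed, hence locally complete, so it contains an efficient point of $A$. ∎

**REMARK 3.1.** By Theorem 2.2(i), Theorem 3.3(i) contains Theorem 3.1 in every locally convex space. Example 4 shows that its completeness hypothesis is strictly weaker. Within the class $\mathfrak G$, the corollary improves [13, Theorem 3.3(i)], where $X$ is quasi-complete and both $K$ and $A+K$ are closed.

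**REMARK 3.2.** For cones with a bounded base in Banach spaces, the existence of super efficient points goes back to [2]. Locally convex versions of super efficiency are studied in [15] and [19]. Local completeness was used in drop theorems and Ekeland's principle by Qiu [14]. A bounded base supplies in advance a single gauge in which monotone displacements can be measured. For a general supernormal cone such a gauge has to be constructed, and this is the role of Theorem 2.1. The transfinite iteration is in the tradition of Caristi [3]. The general existence criteria of [1] and [9] use completeness conditions which depend on the order, unlike ours.

**REMARK 3.3.** The results of Ha [5], [6] rest on convergence of bounded monotone nets and admit more cones than ours. Such convergence is not sufficient for locally complete sets, even in the class $\mathfrak G$. Indeed, the positive cone of $X_\infty$ is closed and normal. Every bounded monotone net in $X_\infty$ converges, because it is norm bounded and converges coordinatewise. Yet $\{-(e_1+\dots+e_n):n\in\mathbb N\}$ is bounded and locally complete, and it has no efficient point.

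**REMARK 3.4.** Both improvements in Theorem 3.3(ii) can fail outside $\mathfrak G$. Consider the product $\mathbb R^I$ with its positive cone, which is supernormal.

For $I=\omega_1$, the set $\{-\mathbf 1_{[0,\eta)}:\eta<\omega_1\}$ is bounded and sequentially compact, but has no efficient point.

For $I=\mathbb R$, let $g$ be the continuous $1$-periodic function equal to $t-\sqrt t$ on $[0,1]$. Put $x^t=(g(t-s))_{s\in\mathbb R}$ and $W=[-1,1]^{\mathbb R}$. The set $S=\{x^t:t\in\mathbb R\}$ is compact. Since $t-g(t)$ is increasing, $(x^{t+h}-x^t)/h\in\Theta_W(S,x^t)$ for $0<h<1$. The $t$-th coordinate of this vector is $1-h^{-1/2}$. So the trade-off set is unbounded at every point of $S$, and the map $T$ cannot be omitted from Theorem 3.3(i).

We turn to the converses. The first concerns completeness and uses the cone of Bishop–Phelps type
$$K_0=\{(x,t)\in X\times\mathbb R^{\mathcal P}:p(x)\le t_p\text{ for all }p\in\mathcal P\}.$$
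This cone is closed. It is supernormal because the functional $t_p$ dominates both $p(x)$ and $|t_p|$ on it.

**THEOREM 3.4.** *A set $S\subseteq X$ is rectifiably complete if and only if, for every compact $Q\subseteq\mathbb R^{\mathcal P}$, every non-empty, bounded, relatively closed subset of $S\times Q$ has an efficient point with respect to $K_0$.*

*Proof.* If $S$ is rectifiably complete, apply Theorems 2.2 and 3.3(i).

Conversely, let $(x_\xi)_{\xi<\lambda}$ be a rectifiable path in $S$, with $\lambda$ a limit ordinal, which has no limit in $S$. Being Cauchy, it converges in the completion of $X$ to a point $x_\lambda\notin S$. For $\xi\le\lambda$ put
$$t^\xi_p=\sum_{\xi\le\zeta<\lambda}p(u_\zeta),\qquad z_\xi=(x_\xi,t^\xi).$$
The map $\xi\mapsto z_\xi$ is continuous on the compact ordinal interval $[0,\lambda]$. Hence $Q=\{t^\xi:\xi\le\lambda\}$ and $G=\{z_\xi:\xi\le\lambda\}$ are compact. The set
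$$G\cap(S\times Q)=\{z_\xi:\xi<\lambda\}$$
is therefore bounded and relatively closed in $S\times Q$. By (2), $z_\zeta-z_\eta\in K_0$ whenever $\zeta<\eta<\lambda$. The path is not eventually constant, so this set has no efficient point. ∎

**REMARK 3.5.** Consider any property of sets which passes to relatively closed subsets and to products with compact sets. If it can replace completeness in Theorem 3.1 for all spaces and all supernormal cones, then by Theorem 3.4 it implies rectifiable completeness. In this sense the completeness hypothesis of Theorem 3.3(i) is the weakest possible. The argument is modelled on the characterizations of metric completeness by Weston [18] and Sullivan [16].

The second converse concerns the cone.

**THEOREM 3.5.** *For a convex cone $K$ in a Fréchet space $X$, the following are equivalent:*

(a) *$K$ is supernormal;*

(b) *for every non-empty closed $K$-bounded set $S$ and every disc $W$, there is $\bar x\in S$ with $\Theta_W(S,\bar x)$ bounded;*

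(c) *the same holds for every non-empty compact set $S$ and every disc $W$.*

*Proof.* Corollary 3.3.1 gives (a)⇒(b), and (b)⇒(c) is clear. Suppose that (a) fails for the seminorm $p$. Then $p(k_0)=1$ for some $k_0\in K$, since otherwise $f=0$ would dominate $p$ on $K$. Let $M$ be the convex hull of $\{k\in K:p(k)=1\}$.

We claim that $0\in\operatorname{cl}M$. Otherwise some $f\in X'$ satisfies $f\ge1$ on $M$, so $f(k)\ge p(k)$ for all $k\in K$ with $p(k)>0$. If $k\in K$ and $p(k)=0$, then $k_0+tk\in M$ for all $t\ge0$, so $f(k)\ge0$. Thus $p\le f$ on $K$, a contradiction.

By metrizability we can choose $w_n\in M$ with $nw_n\to0$. Let $W$ be a disc containing all the $nw_n$. Write $w_n=\sum_i t_{ni}k_{ni}$ as a convex combination with $t_{ni}>0$, $k_{ni}\in K$ and $p(k_{ni})=1$. For each $n$, the vectors $v_{ni}=t_{ni}(w_n-k_{ni})$ form a cycle. Let $C_n$ be the finite set of its partial sums. For each $c\in C_n$ there is $i$ with $c+v_{ni}\in C_n$.

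Let $p_1\le p_2\le\cdots$ generate the topology, and choose $\delta_n>0$ with $p_n\le2^{-n}$ on $\delta_nC_n$. The set
$$S=\Big\{\sum_n\delta_nc_n:c_n\in C_n\Big\}$$
is a continuous image of $\prod_nC_n$, so it is compact. For each $x\in S$ and each $n$ there is $i$ with $x+\delta_nv_{ni}\in S$. Then
$$y_n=n(w_n-k_{ni})\in\Theta_W(S,x),\qquad p(y_n)\ge n-p(nw_n)\to\infty.$$
Hence (c) fails. ∎

Finally, we decide when local completeness suffices for a given normal cone, without assuming that $X\in\mathfrak G$. Recall that $K$ is *normal* when the topology is generated by *monotone* seminorms, meaning that $p(x)\le p(x+y)$ for $x,y\in K$. This inequality extends to $\operatorname{cl}K$ by continuity. Supernormal cones are normal [7]. We say that a family *has bounded sums* if the set of its finite subsums is bounded.

**THEOREM 3.6.** *For a normal cone $K$ in a locally complete space $X$, the following are equivalent:*

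(a) *every non-empty bounded locally complete set has an efficient point;*

(b) *for every family $(k_i)$ in $K\setminus\{0\}$ with bounded sums, there are weights $t_i\ge1$ such that $\{i:t_i\le n\}$ is finite for every $n$ and $(t_ik_i)$ has bounded sums.*

*Proof.* Suppose that a family has weights as in (b), and let $D$ be a disc containing all finite subsums of $(t_ik_i)$. Since $D$ is convex,
$$\sum_{i\in F}k_i\in\tfrac1nD\qquad\text{for every finite }F\subseteq\{i:t_i>n\}.\tag{4}$$

(b)⇒(a). Let $S$ be non-empty, bounded and locally complete. Consider a path in $S$ with steps $-k_\xi$, where $k_\xi\in K\setminus\{0\}$. Induction on $\eta\ge\zeta$ shows that
$$x_\zeta-x_\eta\in\operatorname{cl}\Big\{\sum_{\xi\in F}k_\xi:F\subseteq[\zeta,\eta)\text{ finite}\Big\}\subseteq\operatorname{cl}K.\tag{5}$$
For finite $F\subseteq[\zeta,\eta)$, the vector $x_\zeta-x_\eta-\sum_{\xi\in F}k_\xi$ is a finite sum of differences of this kind, so it lies in $\operatorname{cl}K$. Hence
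$$p\Big(\sum_{\xi\in F}k_\xi\Big)\le p(x_\zeta-x_\eta)$$
for every monotone $p\in\mathcal P$. It follows that the path is injective and that $(k_\xi)$ has bounded sums.

If the path is indexed by a limit ordinal, then (b), (4) and (5) show that it is Cauchy for the gauge of a disc. It therefore converges in $S$, by Lemma 2.3. If $S$ had no efficient point, we could thus prolong an injective path in $S$ through all ordinals, which is impossible.

(a)⇒(b). Finite families need no argument. Let $(k_n)$ be a sequence in $K\setminus\{0\}$ with bounded sums, and put $s_n=k_1+\dots+k_n$. The bounded set $\{-s_n:n\in\mathbb N\}$ has no efficient point. By (a), it contains a sequence which is Cauchy for some $\|\cdot\|_D$ and has no limit in the set. That sequence takes each value only finitely often, so there are $n_1<n_2<\cdots$ with
$$\|s_{n_{j+1}}-s_{n_j}\|_D\le4^{-j}.$$
Put $t_n=1$ for $n\le n_1$, and $t_n=2^j$ for $n_j<n\le n_{j+1}$. Then $\sum_{n\le n_j}t_nk_n\in s_{n_1}+D$ for all $j$. By normality, $(t_nk_n)$ has bounded sums. This proves (b) for countable families. By (4) and Lemma 2.3, these families are also summable in $X$.

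It remains to exclude uncountable families. Suppose that $(k_\xi)_{\xi<\omega_1}$ in $K\setminus\{0\}$ has bounded sums. All its countable subfamilies are summable, so $x_\eta=-\sum_{\xi<\eta}k_\xi$ defines a path on $\omega_1$. Its range is a continuous image of the sequentially compact space $\omega_1$, and hence is bounded and locally complete. This range has no efficient point, contrary to (a). ∎
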